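# Dualization of the Euler and Hamiltonian inclusions in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L(x,v)$ be lower semicontinuous and convex in $v$, with $x$ in an Asplund space and $v$ in an arbitrary Banach space, and let $H$ be its conjugate in $v$. We prove a dualization theorem for the $\varepsilon$-subgradients of $L$ and $H$ under a local epi-continuity condition on $L$ alone. If $L$ is locally epi-Lipschitz, the partially convexified Euler and Hamiltonian inclusions, with weak\* closed convex hulls, are equivalent provided that velocities converge in norm and costates converge in the same sense on both sides. For the usual limiting subdifferentials, each of the two implications holds for all such $L$ with a prescribed section $L(\bar x,\cdot)$ exactly when a Kadec condition holds. The Asplund hypothesis cannot be weakened.

**Keywords:** Lagrangian; Hamiltonian; Dualization; Asplund space; Kadec property

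## 1. Introduction

Necessary conditions for the generalized problem of Bolza,
$$\text{minimize }\int_0^1L(x(t),\dot x(t))\,dt+l(x(0),x(1)),$$
can be written in terms of the extended-valued Lagrangian $L$ or in terms of the Hamiltonian
$$H(x,p):=\sup_v\{\langle p,v\rangle-L(x,v)\}.$$
Clarke's nonsmooth versions of the Euler and Hamilton equations [5] were later refined so that only the component corresponding to $\dot p$ is convexified (see [8,9,13]). If $\bar x,\bar v,\bar p$ are the state, velocity and costate at a given time, the refined conditions read $\dot p\in\operatorname{co}E$ and $\dot p\in\operatorname{co}G$, where
$$E:=\{q:(q,\bar p)\in\partial_LL(\bar x,\bar v)\},\qquad G:=\{q:(-q,\bar v)\in\partial_LH(\bar x,\bar p)\}$$
and $\partial_L$ is the limiting subdifferential.

Suppose that $L$ is lower semicontinuous on $\mathbb R^n\times\mathbb R^n$, convex in $v$ and locally epi-Lipschitz. Rockafellar [12] proved that
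$$\operatorname{co}E=\operatorname{co}G\tag{1}$$
if $L$ is also epi-continuous. Ioffe [8] obtained $\operatorname{co}E\subseteq\operatorname{co}G$ without epi-continuity. Bessis, Ledyaev and Vinter [3] weakened Ioffe's Lipschitz hypothesis, and they proved (1) with epi-continuity replaced by local epi-continuity of $H$ [3, Theorem 3.4].

These results are finite dimensional. Extensions to Hilbert spaces were left for future work in [3], and we know of no published version in infinite dimensions. The Euler inclusion itself is available for evolution inclusions in suitable Banach spaces [10, Chapter 6].

There is a real obstruction to such an extension. The set $E$ is formed with norm limits of velocities and weak\* limits of costates, whereas $G$ is formed the other way round. We determine exactly when this matters. Let $x$ range over an Asplund space and $v$ over any Banach space, and let $L$ be lower semicontinuous and convex in $v$.

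- If $L$ is locally epi-continuous in the sense of Definition 2.2, dualization holds for $\varepsilon$-subgradients, with the loss of a factor 2 in the tolerance. No Lipschitz condition and no separate hypothesis on $H$ is needed (Theorem 3.1).
- If $L$ is locally epi-Lipschitz, the weak\* closed form of (1) holds once both sides are formed with norm limits of velocities and with the same limits, norm or weak\*, of costates (Theorem 3.2).
- For the usual sets $E$ and $G$, each inclusion in the weak\* closed form of (1) holds for all locally epi-Lipschitz $L$ with a given section $L(\bar x,\cdot)$ if and only if a Kadec condition on that section holds (Theorem 3.3). These conditions are automatic in finite dimensions, so the theorem of [3] is a special case.

We also show that dualization fails in every non-Asplund state space (Corollary 3.4).

Regularization in the velocity goes back to [12,8]. From [3] we take the plan of combining convex duality with a mean value inequality. Here the regularization uses a conjugate pair of nonsmooth penalties, one of which has a small Lipschitz constant. This removes any need for compactness, smoothness or a nonconvex sum rule in the velocity space. The use of norm limits for one dual variable is modelled on mixed coderivatives, and our counterexamples adapt the Lipschitz curve which distinguishes mixed from normal coderivatives in [10, Section 1.2].

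We now fix the notation. $X\neq\{0\}$ and $V$ are real Banach spaces, and $V$ is regarded as a subspace of $V^{**}$. Products carry the sum norm, so their duals carry the maximum norm. Closed unit balls are denoted by $\mathbb B$, weak\* convergence by $\rightharpoonup^*$, and the weak\* closed convex hull by $\overline{\operatorname{co}}^*$. Semicontinuity refers to the norm topology unless otherwise stated.

If $f$ is finite at $z$ and $\varepsilon\ge0$, the set of (Fréchet) $\varepsilon$-subgradients is
$$\hat\partial_\varepsilon f(z):=\Big\{\zeta:\ \liminf_{z'\to z}\frac{f(z')-f(z)-\langle\zeta,z'-z\rangle}{|z'-z|}\ge-\varepsilon\Big\}.$$
The limiting subdifferential $\partial_Lf(z)$ consists of the weak\* limits of sequences $\zeta_i\in\hat\partial_{\varepsilon_i}f(z_i)$ with $\varepsilon_i\to0$, $z_i\to z$ and $f(z_i)\to f(z)$ [10]. Both sets are empty where $f$ is infinite. For lower semicontinuous functions on $\mathbb R^n$, $\partial_L$ is the subdifferential used in [3]. Clearly
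$$\hat\partial_\varepsilon f(z)+\delta\mathbb B\subseteq\hat\partial_{\varepsilon+\delta}f(z).\tag{2}$$
For convex $f$, with convex subdifferential $\partial f$,
$$\zeta\in\hat\partial_\varepsilon f(z)\iff f\ge f(z)+\langle\zeta,\cdot-z\rangle-\varepsilon|\cdot-z|\iff\zeta\in\partial f(z)+\varepsilon\mathbb B.\tag{3}$$

We use Fenchel's duality theorem [14] in the following form: if $f,g$ are proper convex functions and $g$ is finite and continuous at a point of $\operatorname{dom}f$, then
$$\inf(f+g)=\max_\zeta\{-f^*(\zeta)-g^*(-\zeta)\}.\tag{4}$$

Section 2 treats the continuity hypotheses. The theorems are stated in Section 3 and proved in Section 4.

## 2. Continuity and Lipschitz properties of the epigraphs

Let $U\subseteq X$ be an open neighborhood of $\bar x$, and let $L:U\times V\to\mathbb R\cup\{+\infty\}$ be finite at $(\bar x,\bar v)$. The Hamiltonian is defined on $U\times V^*$. We assume throughout:

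**(H1)** $L$ is lower semicontinuous, and $L(x,\cdot)$ is convex for each $x\in U$.

Put $F(x):=\operatorname{epi}L(x,\cdot)$ and $\bar w:=(\bar v,L(\bar x,\bar v))$. Let $U_\rho\subseteq U$ and $N_\rho\subseteq V\times\mathbb R$ be the open balls of radius $\rho$ about $\bar x$ and $\bar w$.

**Definition 2.1.** A function $A$, finite at $(x,y)$, is *inner semicontinuous* at $(x,y)$ if for every sequence $x_i\to x$ there are $y_i\to y$ with $\limsup_iA(x_i,y_i)\le A(x,y)$.

**Definition 2.2.** $L$ is *locally epi-continuous* around $(\bar x,\bar v)$ if, for some $\rho>0$ and every $x\in U_\rho$:

(a) $\operatorname{dist}(w,F(x'))\to0$ as $x'\to x$, for each $w\in F(x)\cap N_\rho$;

(b) for each $p\in V^*$,
$$\limsup_{x'\to x}\ \sup\{\langle p,v\rangle-a:(v,a)\in F(x')\cap N_\rho\}\le H(x,p).$$

**Remark 2.1.** By (a), $L$ is inner semicontinuous at $(x,v)$ whenever $x\in U_\rho$ and $(v,L(x,v))\in N_\rho$. Condition (b) is a local, one-sided form of scalar convergence of convex sets [2]. By weak compactness, it holds if $V$ is reflexive and $L$ is sequentially lower semicontinuous for the norm$\times$weak topology. In finite dimensions (b) therefore follows from (H1), and we recover the local epi-continuity of [3].

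**Definition 2.3.** $L$ is *locally epi-Lipschitz* around $(\bar x,\bar v)$ if there are $\rho,k>0$ such that
$$F(x)\cap N_\rho\subseteq F(x')+k|x-x'|\mathbb B\qquad\text{for all }x,x'\in U_\rho.\tag{5}$$

**Proposition 2.1.** *If (5) holds, then $L$ is locally epi-continuous with the same $\rho$. Moreover, if $x\in U_\rho$, $(v,L(x,v))\in N_\rho$ and $(q,p)\in\hat\partial_\varepsilon L(x,v)$, then*
$$|q|\le k(1+|p|)+\varepsilon(1+k).\tag{6}$$

**Proof.** Condition (a) is immediate. By (5), the supremum in (b) is at most $H(x,p)+k(1+|p|)|x-x'|$, which gives (b).

Let $|d|=1$. For small $t>0$, (5) gives $v_t$ with $|v_t-v|\le kt$ and $L(x+td,v_t)\le L(x,v)+kt$. Hence
$$t\langle q,d\rangle\le kt+k|p|t+\varepsilon(1+k)t+o(t),$$
and (6) follows. □

The Hamiltonian depends on the whole of $F(x)$, while the hypotheses concern only $F(x)\cap N_\rho$. As in [3, Lemma 2.3], convexity connects the two.

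**Lemma 2.2.** *Given $\rho,M>0$, there is $C$, depending only on $\rho$, $M$ and $\bar w$, with the following property. Let $x\in U$, $|p|\le M$, $|h|\le M$ and $0<\tau\le\rho/8$, and put $\lambda(v,a):=\langle p,v\rangle-a-h$. Suppose that $\lambda\le\tau$ on $F(x)\cap N_\rho$ and that $\lambda(w_0)\ge-\tau$ for some $w_0\in F(x)\cap N_{\rho/2}$. Then there is $p'\in V^*$ with*
$$|p'-p|\le C\tau,\qquad H(x,p')\le h+C\tau.$$

**Proof.** Let $w=(v,a)\in F(x)$ and $\theta:=\rho/(\rho+2|w-w_0|)$. Then $w_0+\theta(w-w_0)\in F(x)\cap N_\rho$, so $\theta\lambda(w)-\tau\le\tau$. Consequently
$$\lambda(w)\le2\tau/\theta\le4\tau(1+|w-\bar w|/\rho).$$
If $\lambda(w)\ge0$, then $|a|\le\lambda(w)+M|v|+M$. Since $4\tau/\rho\le1/2$, it follows that
$$\lambda(w)\le C\tau(1+|v|),\qquad C:=8+8(|\bar w|+M+1)/\rho.$$
This is also true when $\lambda(w)<0$. Thus
$$\inf_v\{L(x,v)-\langle p,v\rangle+C\tau|v|\}\ge-h-C\tau.$$
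By (4), the left side equals $\max\{-H(x,p'):|p'-p|\le C\tau\}$. □

It follows that $H$ inherits inner semicontinuity at the points which matter for dualization.

**Proposition 2.3.** *Let $L$ be locally epi-continuous with radius $\rho$. Suppose that $x\in U_\rho$, $v\in V$, $(-q,v)\in\hat\partial_\varepsilon H(x,p)$ and*
$$|v-\bar v|+|\langle p,v\rangle-H(x,p)-L(\bar x,\bar v)|+\varepsilon(1+|p|)<\rho/2.\tag{7}$$
*Then $H$ is inner semicontinuous at $(x,p)$.*

**Proof.** Put $h:=H(x,p)$. By (4), and by (3) applied to $H(x,\cdot)$,
$$\inf_u\{L(x,u)-\langle p,u\rangle+(|u-v|-\varepsilon)^+\}=\max_{|s|\le1}\{-H(x,p+s)+\langle s,v\rangle-\varepsilon|s|\}=-h.$$
Since $L(x,u)-\langle p,u\rangle\ge-h$ for all $u$, a minimizing sequence satisfies
$$\langle p,u_j\rangle-L(x,u_j)\to h,\qquad\limsup_j|u_j-v|\le\varepsilon.$$
By (7), $(u_j,L(x,u_j))\in N_{\rho/2}$ for large $j$.

Let $\lambda$ be as in Lemma 2.2 and fix $\tau\in(0,\rho/8]$. We have just seen that $\lambda>-\tau$ at some point of $F(x)\cap N_{\rho/2}$. For $x'$ near $x$, Definition 2.2(a) gives such a point in $F(x')\cap N_{\rho/2}$, and Definition 2.2(b) gives $\lambda\le\tau$ on $F(x')\cap N_\rho$. Lemma 2.2 then provides $p'$ with $|p'-p|\le C\tau$ and $H(x',p')\le h+C\tau$. Since $C$ does not depend on $\tau$, the proof is complete. □

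## 3. Main theorems

Write $\ell:=L(\bar x,\cdot)$, so that $\ell^*=H(\bar x,\cdot)$, and fix $\bar p\in V^*$.

An *Euler sequence* consists of $(q_i,p_i)\in\hat\partial_{\varepsilon_i}L(x_i,v_i)$ with $L(x_i,v_i)\to L(\bar x,\bar v)$. A *Hamiltonian sequence* consists of $(-q_i,v_i)\in\hat\partial_{\varepsilon_i}H(x_i,p_i)$, where $v_i\in V^{**}$, with $H(x_i,p_i)\to H(\bar x,\bar p)\in\mathbb R$. In both cases we require $\varepsilon_i\to0$ and $x_i\to\bar x$. Each set below consists of the weak\* limits of $q_i$ along sequences of the indicated kind. The first two are the sets of the introduction.

| Set | Sequence | $v_i\to\bar v$ | $p_i\to\bar p$ |
|---|---|---|---|
| $E$ | Euler | norm | weak\* |
| $G$ | Hamiltonian | weak\* | norm |
| $E^s$ | Euler | norm | norm |
| $G^s$ | Hamiltonian | norm | norm |
| $G^w$ | Hamiltonian | norm | weak\* |

If $V$ is finite dimensional, then $E=E^s$ and $G=G^s=G^w$.

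The first theorem makes no Lipschitz assumption. For $\bar p\in\partial\ell(\bar v)$ and $\delta>0$, let $E_\delta$ be the set of $q$ such that $(q,\bar p)\in\hat\partial_\delta L(x,v)$ for some $(x,v)$ with
$$|x-\bar x|\le\delta,\quad|v-\bar v|\le\delta,\quad|L(x,v)+H(\bar x,\bar p)-\langle\bar p,v\rangle|\le\delta.$$
Let $G_\delta$ be the set of $q$ such that $(-q,\bar v)\in\hat\partial_\delta H(x,p)$ for some $(x,p)$ with
$$|x-\bar x|\le\delta,\quad|p-\bar p|\le\delta,\quad|H(x,p)+L(\bar x,\bar v)-\langle p,\bar v\rangle|\le\delta.$$

**Theorem 3.1.** *Let $X$ be an Asplund space, $V$ a Banach space and $\bar p\in\partial\ell(\bar v)$. Assume (H1) and*

**(H2)** *$L$ is locally epi-continuous around $(\bar x,\bar v)$, with radius $\rho$.*

*Then, for $0<\delta<\min\{1,\rho/(6+2|\bar p|)\}$,*
$$E_\delta\subseteq\overline{\operatorname{co}}^*G_{2\delta},\qquad G_\delta\subseteq\overline{\operatorname{co}}^*E_{2\delta}.\tag{8}$$
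*In particular,*
$$\bigcap_{\delta>0}\overline{\operatorname{co}}^*E_\delta=\bigcap_{\delta>0}\overline{\operatorname{co}}^*G_\delta.\tag{9}$$
*If $E_\delta$ or $G_\delta$ is bounded for some $\delta>0$, then $\overline{\operatorname{co}}^*E^s=\overline{\operatorname{co}}^*G^s$.*

**Remark 3.1.** If $H$ is Lipschitz in $x$ near $\bar x$, uniformly for $p$ near $\bar p$, then $G_\delta$ is bounded for small $\delta$. Thus, for $\bar p\in\partial\ell(\bar v)$, the one-sided inclusion of [3, Theorem 3.1] is an equality.

Some boundedness is needed to pass from (9) to the limiting sets. For $L(x,v)=|x|^{1/2}$ on $\mathbb R\times\mathbb R$, at the origin, $E=\mathbb R$ and $G=\emptyset$.

**Remark 3.2.** Condition (b) of Definition 2.2 cannot be omitted. Take $X=\mathbb R$ and $V=L^2(\mathbb R)$. Let $u(0)=0$, and for $x\ne0$ let $u(x)$ be the characteristic function of $[1/x,1+1/x]$. The function $L(x,v):=\langle u(x),v\rangle$ is continuous, so (H1) and (a) hold.

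The origin is an isolated point of $\operatorname{dom}H$, so $G_\delta=\mathbb R$ there. However, $E_\delta=\emptyset$ for $\delta<1$. Indeed, $(q,0)\in\hat\partial_\delta L(x,v)$ is impossible for $x\neq0$ because $|u(x)|=1$. For $x=0$ it is contradicted by the points $(x',v-tu(x'))$, with $t\downarrow0$ and $x'\ne0$ tending to $0$ sufficiently fast.

The next theorem identifies, in particular, the Hamiltonian form of the usual Euler inclusion.

**Theorem 3.2.** *Let $X$ be an Asplund space and $V$ a Banach space. Assume (H1) and*

**(H3)** *$L$ is locally epi-Lipschitz around $(\bar x,\bar v)$.*

*If $\bar p\in\partial\ell(\bar v)$, then*
$$\overline{\operatorname{co}}^*E^s=\overline{\operatorname{co}}^*G^s,\qquad\overline{\operatorname{co}}^*E=\overline{\operatorname{co}}^*G^w.$$
*If $\bar p\notin\partial\ell(\bar v)$, then $E=G=\emptyset$.*

It remains to compare $E$ with $G$. A function $f$ on a dual space, finite at $\bar z$, has the *Kadec property at $\bar z$* if, for sequences,
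$$z_i\rightharpoonup^*\bar z\ \text{ and }\ f(z_i)\to f(\bar z)\quad\Longrightarrow\quad|z_i-\bar z|\to0.$$
This is a pointwise, weak\* version of the notion studied in [4].

**Theorem 3.3.** *Let $X$ be an Asplund space, $V$ a Banach space, $\ell$ a proper lower semicontinuous convex function on $V$, and $\bar p\in\partial\ell(\bar v)$. Let $\mathcal L$ be the class of Lagrangians satisfying (H1), (H3) and $L(\bar x,\cdot)=\ell$.*

*(i) $E\subseteq\overline{\operatorname{co}}^*G$ for every $L\in\mathcal L$ if and only if $\ell^*$ has the Kadec property at $\bar p$.*

*(ii) $G\subseteq\overline{\operatorname{co}}^*E$ for every $L\in\mathcal L$ if and only if $\ell^{**}$ has the Kadec property at $\bar v$.*

*Hence $\overline{\operatorname{co}}^*E=\overline{\operatorname{co}}^*G$ throughout $\mathcal L$ exactly when both properties hold. If one of them fails, the corresponding inclusion fails for some $L\in\mathcal L$ whose Hamiltonian is also locally epi-Lipschitz around $(\bar x,\bar p)$.*

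When $X=V=\mathbb R^n$, both Kadec properties are automatic. The sets $E$ and $G$ are then closed, and they are bounded by (6) and Theorem 3.2, so the closures can be dropped. This gives [3, Theorem 3.4], and with it the theorem of [12].

**Remark 3.3.** The condition in (i) holds if $\ell$ is Fréchet differentiable at $\bar v$, and the condition in (ii) holds if $\ell^*$ is Fréchet differentiable at $\bar p$ [1]. Smoothness is not necessary.

In a Hilbert space, the sum of a lower semicontinuous convex function and $r|\cdot|^s$, with $r>0$ and $s\ge1$, has the Kadec property throughout its domain. Indeed, both terms are weakly lower semicontinuous, so convergence of their sum forces convergence of the norms.

For a differential inclusion, $\ell$ is the indicator function of the velocity set at $\bar x$. The condition in (ii) holds if that set is compact. The condition in (i) holds if $V$ is a Hilbert space and the set is the sum of a closed convex set and a closed ball of positive radius.

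**Corollary 3.4.** *For Banach spaces $X\ne\{0\}$ and $V$, the following are equivalent:*

*(i) $E\subseteq\overline{\operatorname{co}}^*G$ for all $L$ satisfying (H1) and (H3), and all $\bar p$;*

*(ii) $G\subseteq\overline{\operatorname{co}}^*E$ for all such $L$ and $\bar p$;*

*(iii) $X$ is Asplund and $V$ is finite dimensional.*

*If $X$ is not Asplund then, whatever $V$ is, (9) and both equalities of convex hulls in Theorem 3.2 fail for some Lipschitz Lagrangian satisfying (H1).*

## 4. Proofs of the main results

We use two properties of an Asplund space $X$. First, bounded sequences in $X^*$ have weak\* convergent subsequences [7, Chapter XIII]. Second, the following mean value inequality holds [10, Section 3.2].

**(MV)** Let $g:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $x'\ne x''$, and let $s>0$. Then there are $x$ within distance $s$ of the segment $[x',x'']$ and $\zeta\in\hat\partial_0g(x)$ such that $\langle\zeta,x''-x'\rangle>g(x'')-g(x')-s$.

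To treat both directions together, let $(A,B,Y,Z)$ stand for either $(L,H,V,V^*)$ or $(H,L,V^*,V)$. Thus $A$ is defined on $U\times Y$ and $B$ on $U\times Z$.

**Proposition 4.1.** *Let $X$ be Asplund and assume (H1). Let $(\xi_0,z_0)\in\hat\partial_\varepsilon A(x_0,y_0)$ with $z_0\in Z$, and suppose that $A$ is inner semicontinuous at $(x_0,y_0)$. If $A=L$, suppose also that it is inner semicontinuous at every $(x,y)$ with $(x,y,A(x,y))$ sufficiently close to $(x_0,y_0,A(x_0,y_0))$.*

*Then, for each $\eta>0$ and each unit vector $d\in X$, there are $x\in U$, $z\in Z$ and $\xi\in X^*$ such that*
$$(-\xi,y_0)\in\hat\partial_\eta B(x,z),\qquad\langle\xi,d\rangle\ge\langle\xi_0,d\rangle-\varepsilon-\eta,$$
$$|x-x_0|\le\eta,\qquad|z-z_0|\le\varepsilon+\eta,\qquad|B(x,z)+A(x_0,y_0)-\langle y_0,z\rangle|\le\eta.$$

**Proof.** Replace $A$ and $B$ by
$$A(x,y_0+y)-A(x_0,y_0)-\langle y,z_0\rangle\quad\text{and}\quad B(x,z_0+z)+A(x_0,y_0)-\langle y_0,z_0+z\rangle.$$
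These functions form a pair of the same kind. We may therefore assume that $y_0=0$, $z_0=0$ and $A(x_0,0)=0$.

Choose $\varepsilon<\alpha<\beta<\varepsilon+\eta$, and then $r\in(0,\eta/2)$ such that
$$A(x,y)\ge\langle\xi_0,x-x_0\rangle-\alpha|x-x_0|-\alpha|y|\qquad\text{for }|x-x_0|\le r,\ |y|\le r.\tag{10}$$
By inner semicontinuity and (10), there are points $y_x$ such that $y_x\to0$ and $A(x,y_x)\to0$ as $x\to x_0$.

*Step 1: two value functions.* Define
$$\varphi(x):=\inf_{|y|\le r}\{A(x,y)+\beta|y|\},\qquad g(x):=\inf_{z\in Z}\{B(x,z)+\chi(z)\},\qquad\chi(z):=r(|z|-\beta)^+.$$
From (10) and the points $y_x$ we obtain
$$\varphi(x_0)=0,\qquad\lim_{x\to x_0}\varphi(x)=0,\qquad\varphi(x)\ge\langle\xi_0,x-x_0\rangle-\alpha|x-x_0|\ \text{ near }x_0.\tag{11}$$
The function equal to $\beta|\cdot|$ on $r\mathbb B$ and to $+\infty$ elsewhere is conjugate to $\chi$, and conversely. We claim that $g=-\varphi$ near $x_0$.

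If $A=L$, apply (4) to the problem defining $\varphi(x)$. Its penalty is continuous at $y_x\in\operatorname{dom}L(x,\cdot)$. This proves the claim and shows that the infimum defining $g(x)$ is attained.

If $A=H$, apply (4) to the problem defining $g(x)$. Here $\chi$ is continuous, and $L(x,\cdot)$ is proper because $H(x,0)>-\infty$ by (10). The claim follows in this case too.

*Step 2: localization.* Suppose that $s>0$ and $B(x,z)+\chi(z)\le g(x)+s$. Since $B(x,z)\ge-|y_x||z|-A(x,y_x)$, we have
$$(r-|y_x|)|z|\le r\beta+g(x)+s+A(x,y_x),\qquad-|y_x||z|-A(x,y_x)\le B(x,z)\le g(x)+s.$$
Recall that $\beta<\varepsilon+\eta$. There are therefore $s_0>0$ and an open ball $O$ about $x_0$, of radius less than $r$, on which $g=-\varphi$ is bounded and such that
$$x\in O,\quad B(x,z)+\chi(z)\le g(x)+s_0\quad\Longrightarrow\quad|z|\le\varepsilon+\eta,\quad|B(x,z)|\le\eta.\tag{12}$$

If $A=L$, we can also arrange that $g$ is lower semicontinuous on $O$. To see this, let $|y|\le r$ and $A(x,y)+\beta|y|\le\varphi(x)+s$. By (10),
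$$(\beta-\alpha)|y|\le\varphi(x)+s+(|\xi_0|+\alpha)|x-x_0|.$$
Also, $A(x,y)$ lies between the right side of (10) and $\varphi(x)+s$. After shrinking $O$ and $s_0$, every such $y$, for $x\in O$ and $s\le s_0$, therefore satisfies $|y|<r$, and $A$ is inner semicontinuous at $(x,y)$. It follows that
$$\limsup_{x'\to x}\varphi(x')\le A(x,y)+\beta|y|\le\varphi(x)+s.$$
Letting $s\downarrow0$ shows that $\varphi$ is upper semicontinuous on $O$.

*Step 3: the mean value inequality.* Let $\bar g$ be the lower semicontinuous hull of $g$ on $O$. By (11), $\bar g(x_0)=0$ and, for small $t>0$,
$$\bar g(x_0)-\bar g(x_0+td)\ge\varphi(x_0+td)\ge t\langle\xi_0,d\rangle-\alpha t.$$
Restrict $\bar g$ to a closed ball about $x_0$ contained in $O$, and extend it by $+\infty$. Apply (MV) with $x'=x_0+td$, $x''=x_0$ and $s=(\beta-\alpha)t$, taking $t$ so small that the resulting point is interior to that ball. We obtain $x\in O$ and $\xi\in X^*$ with
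$$-\xi\in\hat\partial_0\bar g(x),\qquad\langle\xi,d\rangle>\langle\xi_0,d\rangle-\beta.$$

*Step 4: return to $B$.* Suppose first that $A=L$. Then $\bar g=g$, and the infimum defining $g(x)$ is attained at some $z$. For $(x',z')$ near $(x,z)$,
$$B(x',z')+\chi(z')\ge g(x')\ge B(x,z)+\chi(z)-\langle\xi,x'-x\rangle-o(|x'-x|).$$
Since $\chi$ has Lipschitz constant $r<\eta$, we get $(-\xi,0)\in\hat\partial_\eta B(x,z)$. The remaining estimates follow from (12).

Now suppose that $A=H$, so that $B=L$ is lower semicontinuous. Choose a closed ball $D\subset O$ about $x$ on which
$$\bar g(x')\ge\bar g(x)-\langle\xi,x'-x\rangle-\tfrac\eta2|x'-x|.\tag{13}$$
The function
$$\Theta(x',z'):=B(x',z')+\chi(z')+\langle\xi,x'-x\rangle+\tfrac\eta2|x'-x|$$
is lower semicontinuous on $D\times Z$ and bounded below by $\bar g(x)$. By the definition of $\bar g$, there are points $(x_j,z_j)$ with $x_j\to x$ and $\Theta(x_j,z_j)\to\bar g(x)$.

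Apply Ekeland's principle [11], starting from $(x_j,z_j)$ with $j$ large. It gives $(\tilde x,\tilde z)$ such that $\tilde x$ is interior to $D$, $\Theta(\tilde x,\tilde z)\le\bar g(x)+s_0$, and $(\tilde x,\tilde z)$ minimizes
$$\Theta+\tfrac\eta2|\cdot-(\tilde x,\tilde z)|$$
over $D\times Z$. Since $r<\eta/2$, this implies $(-\xi,0)\in\hat\partial_\eta B(\tilde x,\tilde z)$. By (13),
$$B(\tilde x,\tilde z)+\chi(\tilde z)\le\bar g(\tilde x)+s_0\le g(\tilde x)+s_0.$$
Thus (12) applies, and $\tilde x,\tilde z,\xi$ have the required properties. □

**Proof of Theorem 3.1.** Let $(\bar y,\bar z)$ be $(\bar v,\bar p)$ if $A=L$ and $(\bar p,\bar v)$ if $A=H$. Then $A(\bar x,\bar y)+B(\bar x,\bar z)=\langle\bar y,\bar z\rangle$. Put $S_\delta(L):=E_\delta$ and $S_\delta(H):=-G_\delta$.

Take $\xi_0\in S_\delta(A)$, with associated point $(x_0,y_0)$, so that $(\xi_0,\bar z)\in\hat\partial_\delta A(x_0,y_0)$. We check that Proposition 4.1 applies. If $A=L$, then $(y_0,L(x_0,y_0))$ is within $\delta(2+|\bar p|)<\rho$ of $\bar w$, and we use Remark 2.1. If $A=H$, the left side of (7) is at most $\delta(3+|\bar p|)<\rho/2$, and we use Proposition 2.3.

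Fix a unit vector $d$, and let $x,z,\xi$ be given by Proposition 4.1 with $\eta:=\delta(1-\delta)/2$. Choose $d^*\in X^*$ with $|d^*|=\langle d^*,d\rangle=1$, and set $\xi':=\xi+(\delta+\eta)d^*$. Since $|y_0-\bar y|\le\delta$, (2) gives
$$(-\xi',\bar y)\in\hat\partial_{\delta+2\eta}B(x,z),\qquad\langle\xi',d\rangle\ge\langle\xi_0,d\rangle.$$
Both $|x-\bar x|$ and $|z-\bar z|$ are at most $\delta+\eta$. Furthermore,
$$\begin{aligned}B(x,z)+A(\bar x,\bar y)-\langle\bar y,z\rangle={}&[B(x,z)+A(x_0,y_0)-\langle y_0,z\rangle]\\&-[A(x_0,y_0)+B(\bar x,\bar z)-\langle y_0,\bar z\rangle]+\langle y_0-\bar y,z-\bar z\rangle,\end{aligned}$$
and the absolute value of this expression is at most $\eta+\delta+\delta(\delta+\eta)\le2\delta$. Hence $\xi'\in-S_{2\delta}(B)$.

As $d$ is arbitrary, weak\* separation gives $\xi_0\in\overline{\operatorname{co}}^*(-S_{2\delta}(B))$. This proves (8). The sets $E_\delta$ and $G_\delta$ increase with $\delta$, so (9) follows.

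If one of $E_\delta,G_\delta$ is bounded for some $\delta$, then by (8) both are bounded for all small $\delta$. We show that the left side of (9) is then $\overline{\operatorname{co}}^*E^s$.

Along a sequence defining a point of $E^s$, (2) shows that $q_i\in E_\delta$ eventually, for each $\delta>0$. This gives one inclusion. Conversely, let $q$ belong to the left side of (9) and let $d\in X$. Choose $q_i\in E_{1/i}$ with $\langle q_i,d\rangle\ge\langle q,d\rangle-1/i$. A subsequence converges weak\* to some $q'\in E^s$, and $\langle q',d\rangle\ge\langle q,d\rangle$. Hence $q\in\overline{\operatorname{co}}^*E^s$.

The same argument identifies the right side of (9) with $\overline{\operatorname{co}}^*G^s$. □

Two further lemmas are needed under (H3). The first bounds the Hamiltonian subgradients.

**Lemma 4.2.** *Let $X$ be Asplund, and assume (H1) and (5). If $x,v,p,q,\varepsilon$ are as in Proposition 2.3, then $|q|\le k(1+|p|)+\varepsilon$.*

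**Proof.** Let $|d|=1$. By Propositions 2.1 and 2.3, we may apply Proposition 4.1 with $A=H$, $\xi_0=-q$ and direction $-d$. It gives $(q',p)\in\hat\partial_\eta L(x',v')$ with $\langle q',d\rangle\ge\langle q,d\rangle-\varepsilon-\eta$.

For small $\eta$, its other estimates and (7) show that $x'\in U_\rho$ and $(v',L(x',v'))\in N_\rho$. Bound $q'$ by (6) and let $\eta\downarrow0$. □

The second lemma moves the sequences defining $E$ and $G$ to the fixed state $\bar x$.

**Lemma 4.3.** *Assume (H1) and (5).*

*(a) If there is an Euler sequence with $v_i\to\bar v$ and $p_i\rightharpoonup^*\bar p$, then $\bar p\in\partial\ell(\bar v)$, and there are $p_i'\in V^*$ with*
$$|p_i'-p_i|\to0,\qquad\ell^*(p_i')\to\ell^*(\bar p).$$

*(b) If there is a Hamiltonian sequence with $p_i\to\bar p$ and $v_i\rightharpoonup^*\bar v$, then $\bar p\in\partial\ell(\bar v)$, and there are $\theta>0$ and $v_i'\in V^{**}$ with*
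$$|v_i'-\bar v-\theta(v_i-\bar v)|\to0,\qquad\ell^{**}(v_i')\to\ell(\bar v).$$

**Proof.** Weak\* convergent sequences are bounded. We discard finitely many indices whenever convenient.

(a) By (3), after changing $p_i$ by at most $\varepsilon_i$ we have $p_i\in\partial L(x_i,\cdot)(v_i)$. Put
$$h_i:=\langle p_i,v_i\rangle-L(x_i,v_i),\qquad\lambda_i(v,a):=\langle p_i,v\rangle-a-h_i.$$
Then $h_i\to\langle\bar p,\bar v\rangle-\ell(\bar v)$ and $\lambda_i(\bar w)\to0$. Since $\lambda_i\le0$ on $F(x_i)$, (5) gives $\lambda_i\le k(1+|p_i|)|x_i-\bar x|$ on $F(\bar x)\cap N_\rho$.

Lemma 2.2, applied at $\bar x$ with $w_0=\bar w$, yields $p_i'$ with $|p_i'-p_i|\to0$ and $\ell^*(p_i')\le h_i+o(1)$. By weak\* lower semicontinuity,
$$\ell^*(\bar p)\le\liminf_i\ell^*(p_i')\le\limsup_i\ell^*(p_i')\le\langle\bar p,\bar v\rangle-\ell(\bar v)\le\ell^*(\bar p).$$
Both assertions follow.

(b) By (3), we may assume that $v_i\in\partial H(x_i,\cdot)(p_i)$. Put $a_i:=\langle v_i,p_i\rangle-H(x_i,p_i)$. Then
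$$a_i\to\bar a:=\langle\bar p,\bar v\rangle-\ell^*(\bar p)\le\ell(\bar v).$$
The point $w_i:=(v_i,a_i)$ belongs to the epigraph of the biconjugate of $L(x_i,\cdot)$. This epigraph is the weak\* closure of $F(x_i)$ in $V^{**}\times\mathbb R$.

By (5), there are $\bar w_i\in F(x_i)$ with $\bar w_i\to\bar w$. Fix $\theta\in(0,1)$ so small that, for large $i$,
$$u_i:=\bar w_i+\theta(w_i-\bar w_i)\quad\text{satisfies}\quad|u_i-\bar w|\le\rho/2.$$
Each $u_i$ is also in the weak\* closure of $F(x_i)$.

Let $K$ be the closed ball of radius $\rho/2$ about $\bar w$ in $V\times\mathbb R$, and write $\sigma$ for support functions. The set $F(x_i)$ meets the interior of $K$. By (4), for each $\zeta\in(V\times\mathbb R)^*$ there is therefore $\zeta_1$ with
$$\sigma_{F(x_i)\cap K}(\zeta)=\sigma_{F(x_i)}(\zeta_1)+\sigma_K(\zeta-\zeta_1)\ge\langle u_i,\zeta\rangle.$$
So $u_i$ lies in the weak\* closure of $F(x_i)\cap K$. By (5), that closure is contained in the weak\* closed set $\operatorname{epi}\ell^{**}+k|x_i-\bar x|\mathbb B$, where $\mathbb B$ is the unit ball of $V^{**}\times\mathbb R$.

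Choose $(v_i',a_i')\in\operatorname{epi}\ell^{**}$ whose distance from $u_i$ tends to zero. Then $|v_i'-\bar v-\theta(v_i-\bar v)|\to0$, and in particular $v_i'\rightharpoonup^*\bar v$. Since $\ell^{**}(\bar v)=\ell(\bar v)$,
$$\ell(\bar v)\le\liminf_i\ell^{**}(v_i')\le\limsup_i\ell^{**}(v_i')\le\lim_ia_i'=\ell(\bar v)+\theta(\bar a-\ell(\bar v))\le\ell(\bar v).$$
Thus $\ell^{**}(v_i')\to\ell(\bar v)$ and $\bar a=\ell(\bar v)$. The last equality says that $\bar p\in\partial\ell(\bar v)$. □

**Proof of Theorem 3.2.** The last assertion follows from Lemma 4.3. Let $\bar p\in\partial\ell(\bar v)$. By Proposition 2.1, (H2) holds and $E_\delta$ is bounded for small $\delta$. Theorem 3.1 therefore gives the first equality.

For the second, fix a unit vector $d$. By separation, it suffices to show that for each $q$ in one of the sets $E,G^w$ there is $q'$ in the other with $\langle q',d\rangle\ge\langle q,d\rangle$.

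Let $q\in E$, and take an Euler sequence defining it. For large $i$, Proposition 4.1 with $A=L$ and $\eta=1/i$ gives $(-q_i',v_i)\in\hat\partial_{1/i}H(x_i',p_i')$ such that
$$x_i'\to\bar x,\qquad|p_i'-p_i|\to0,\qquad H(x_i',p_i')+L(x_i,v_i)-\langle p_i',v_i\rangle\to0,$$
and $\liminf_i\langle q_i',d\rangle\ge\langle q,d\rangle$. Hence $p_i'\rightharpoonup^*\bar p$ and $H(x_i',p_i')\to H(\bar x,\bar p)$.

Condition (7) holds at these points for large $i$, so $(q_i')$ is bounded by Lemma 4.2. The weak\* limit of a subsequence is the required $q'\in G^w$.

Now let $q\in G^w$, and take a Hamiltonian sequence defining it. By (2), we may assume that $v_i=\bar v$. Since $\langle p_i,\bar v\rangle-H(x_i,p_i)\to L(\bar x,\bar v)$, Proposition 2.3 applies for large $i$.

Proposition 4.1, with $A=H$, $\eta=1/i$ and direction $-d$, gives $(q_i',p_i)\in\hat\partial_{1/i}L(x_i',v_i')$ such that
$$x_i'\to\bar x,\qquad v_i'\to\bar v,\qquad L(x_i',v_i')+H(x_i,p_i)-\langle p_i,v_i'\rangle\to0,$$
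and $\liminf_i\langle q_i',d\rangle\ge\langle q,d\rangle$. Thus $L(x_i',v_i')\to L(\bar x,\bar v)$, and $(q_i')$ is bounded by (6). The weak\* limit of a subsequence is the required $q'\in E$. □

**Proof of Theorem 3.3.** *Sufficiency.* Suppose that $\ell^*$ has the Kadec property at $\bar p$. Lemma 4.3(a) shows that $p_i\to\bar p$ in norm along every sequence defining a point of $E$. By Theorem 3.2,
$$E=E^s\subseteq\overline{\operatorname{co}}^*G^s\subseteq\overline{\operatorname{co}}^*G.$$
Suppose that $\ell^{**}$ has the Kadec property at $\bar v$. Lemma 4.3(b) shows that $v_i\to\bar v$ in norm along every sequence defining a point of $G$. Hence
$$G=G^s\subseteq\overline{\operatorname{co}}^*E^s\subseteq\overline{\operatorname{co}}^*E.$$

*Necessity.* Translation of the variables and subtraction of a continuous affine function of $v$ preserve the hypotheses, the sets $E$ and $G$, and the Kadec properties. We may thus assume that $\bar x=0$, $\bar v=0$, $\bar p=0$ and $\ell(0)=0$.

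For (i), take $(A,B)=(L,H)$ and $(m,n):=(\ell,\ell^*)$. For (ii), take $(A,B)=(H,L)$ and $(m,n):=(\ell^*,\ell)$. In either case $m$ is a function on $Y$ with $m\ge0=m(0)$, and we suppose that $m^*$ fails the Kadec property at $0\in Y^*$. There are then $z_i\rightharpoonup^*0$ with $m^*(z_i)\to0$ and $\inf_i|z_i|>0$.

The Brøndsted–Rockafellar theorem [11] states that if $\kappa>0$ and $m(0)+m^*(z)\le\kappa$, then there are $y$ and $z'\in\partial m(y)$ with $|y|\le\sqrt\kappa$ and $|z'-z|\le\sqrt\kappa$. It provides $y_i\to0$ and $z_i'\in\partial m(y_i)$ with $|z_i'-z_i|\to0$. We have
$$0\le m(y_i)\le\langle z_i',y_i\rangle\to0.$$
After discarding finitely many terms, choose a bounded sequence $u_i\in Y$ with $\langle z_i',u_i\rangle=1$.

Let $b:\mathbb R\to\mathbb R$ be Lipschitz, supported in $[-\frac12,\frac12]$, and such that $b(s)=s$ near $0$. Choose $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$. With $t_i:=4^{-i}$, put
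$$\Gamma(x):=\sum_it_i\,b\Big(\frac{\langle e^*,x\rangle-t_i}{t_i}\Big)u_i.$$
The summands have disjoint supports and uniformly bounded Lipschitz constants. Hence $\Gamma:X\to Y$ is Lipschitz, with constant $c$ say. Moreover $\Gamma(0)=0$, and $\Gamma(x)=(\langle e^*,x\rangle-t_i)u_i$ near $t_ie$. Define
$$A(x,y):=m(y+\Gamma(x)),\qquad B(x,z):=n(z)-\langle\Gamma(x),z\rangle.$$
These functions are conjugate to each other in the second variable, lower semicontinuous, and locally epi-Lipschitz around the origin. The one which plays the role of $L$ belongs to $\mathcal L$.

For $x$ near $t_ie$ and all $y$,
$$A(x,y)\ge m(y_i)+\langle z_i',y-y_i\rangle+\langle e^*,x-t_ie\rangle,$$
with equality at $(t_ie,y_i)$. Therefore $(e^*,z_i')\in\hat\partial_0A(t_ie,y_i)$, and in the limit $(e^*,0)\in\partial_LA(0,0)$.

On the other hand, $B(\cdot,z)$ has Lipschitz constant $c|z|$ whenever $n(z)$ is finite. The first component of any element of $\hat\partial_\varepsilon B(x,z)$ thus has norm at most $\varepsilon+c|z|$. Consequently every element of $\partial_LB(0,0)$ has first component zero.

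In case (i) we have obtained $e^*\in E$ and $G\subseteq\{0\}$. In case (ii) we have obtained $-e^*\in G$ and $E\subseteq\{0\}$. □

**Proof of Corollary 3.4.** Theorems 3.2 and 3.3 show that (iii) implies (i) and (ii).

Suppose that $X$ is Asplund and $V$ is infinite dimensional. By the Josefson–Nissenzweig theorem [7, Chapter XII], the dual of every infinite dimensional Banach space contains a weak\* null sequence of unit vectors. The zero function therefore fails the Kadec property both on $V^*$ and on $V^{**}$.

Apply Theorem 3.3 with $\bar v=0$ and $\bar p=0$. Taking for $\ell$ the indicator function of $\{0\}$ disproves (i), and taking $\ell=0$ disproves (ii).

Finally, suppose that $X$ is not Asplund. By [6, Chapter I], there are an equivalent norm $\|\cdot\|$ and $\kappa>0$ such that
$$\limsup_{h\to0}\frac{\|x+h\|+\|x-h\|-2\|x\|}{|h|}\ge\kappa\qquad\text{for all }x\in X.$$
Adding the subgradient inequalities at $x+h$ and $x-h$ shows that $-\|\cdot\|$ has no $\varepsilon$-subgradient at any point when $\varepsilon<\kappa/2$.

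Take $\bar x=0$, $\bar v=0$, $\bar p=0$ and $L(x,v):=\|x\|$. Then $H(x,0)=-\|x\|$, and $H(x,p)=+\infty$ for $p\neq0$. The point $0$ belongs to $E$, to $E^s$ and to every $E_\delta$, whereas $G$, $G^s$, $G^w$ and, for small $\delta$, $G_\delta$ are empty. This disproves (i) and proves the last assertion. For $L(x,v):=-\|x\|$ we have $0\in G$ and $E=\emptyset$, which disproves (ii). □
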